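# BANACH AND FRÉCHET SPACES OF QUASIDIFFERENTIABLE FUNCTIONS ON NONCONVEX SETS

Claude

*Autonomous unpublished manuscript*

Truong Xuan Duc Ha [11, Theorem 3.3] proved that the quasidifferentiable (q.d.) functions with bounded derivatives on a convex compact set $\Omega\subset\mathbb R^n$ form a Banach space $qC^{(1)}_\Omega$. We find the exact condition on $\Omega$ for such a theorem, and we determine when its failure can be repaired by a change of norm or topology.

Section 1 defines a space $Q(\Omega)$ of q.d. functions on any subset of a normed space $X$. Its norm controls the derivative and the pointwise Lipschitz constant. For convex compact $\Omega\subset\mathbb R^n$ it is $qC^{(1)}_\Omega$, with the same norm.

Section 2 attaches to $\Omega$ a path distance and a set of singular points. There we prove a mean value inequality that needs no curves in $\Omega$.

The main theorem is in Section 3. Suppose that $\Omega$ is compact, or that $X$ admits smooth approximation of Lipschitz functions (Property 2.1). For example, $\Omega$ may be any subset of $\mathbb R^n$ or of a Hilbert space. Then $Q(\Omega)$ is complete exactly when there are no singular points. Among topologies with continuous point evaluations, it has a Banach topology exactly when there are finitely many singular points, and a Fréchet topology exactly when there are at most countably many. The closest earlier result, due to Frerick, Loosveldt and Wengenroth [5], is the analogue of the first assertion for $C^1$ functions on compact subsets of $\mathbb R^n$.

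In Section 4 the same method characterizes the compact subsets of $\mathbb R^n$ from which all $C^1$ functions extend, a problem left open in [5]. We also show that this characterization does not carry over to q.d. functions.

## 1. Q.D. FUNCTIONS ON ARBITRARY SETS

Throughout, $X$ is a real normed space, $\Omega\subset X$ is nonempty, and $B(x,r)$ is an open ball. Let $DCH(X)$ be the space of differences of continuous sublinear functions, with the norm

$$\|h\|_{DCH}=\inf_{h=p-q}\Big\{\sup_{\|u\|\le1}|p(u)|+\sup_{\|u\|\le1}|q(u)|\Big\}.$$

Each $h$ is Lipschitz with constant $\|h\|_{DCH}$, and on $X^*$ this is the dual norm. The space is complete, as in [11, Theorem 3.1]: given an absolutely convergent series, choose nearly optimal representations $p_i-q_i$ of its terms and sum the $p_i$ and the $q_i$ separately.

**DEFINITION 1.1.** *Let $x\in\Omega$. A sequence $y_k\in\Omega\setminus\{x\}$ tending to $x$ is a test sequence*

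- *in the Dini sense, if it lies on a segment $[x,x+u]\subset\Omega$;*
- *in the Hadamard sense, if $(y_k-x)/\|y_k-x\|$ converges;*
- *in the Fréchet sense, without further conditions.*

We fix one of these senses. Statements that name no sense hold for each of the three.

**DEFINITION 1.2.** *A derivative of $f:\Omega\to\mathbb R$ at $x$ is a function $h\in DCH(X)$ such that*

$$f(y_k)-f(x)-h(y_k-x)=o(\|y_k-x\|)$$

*along every test sequence. If a derivative exists, $f$ is q.d. at $x$. We write $|f|_x$ for the infimum of $\|h\|_{DCH}$ over all derivatives at $x$, with $\inf\emptyset=\infty$.*

Put $\operatorname{Lip}f(x)=\limsup_{\Omega\ni y\to x}|f(y)-f(x)|/\|y-x\|$, with value $0$ at isolated points.

**DEFINITION 1.3.** *$Q(\Omega)$ is the space of functions $f:\Omega\to\mathbb R$ for which*

$$\|f\|_Q=\sup_\Omega|f|+\sup_{x\in\Omega}\max\{|f|_x,\operatorname{Lip}f(x)\}<\infty. \tag{1.1}$$

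By the product rule, $Q(\Omega)$ is a normed algebra of continuous functions.

*Remark 1.1.* Quasidifferentiability is due to Demyanov and Rubinov [3]. In $\mathbb R^n$, the Dini sense gives Definition 1.4 of [11], and $|f|_x$ is then the quotient norm (3.11) of that paper. In finite dimensions the Hadamard and Fréchet senses coincide. In the Fréchet sense $\operatorname{Lip}f(x)\le|f|_x$, so the Lipschitz term in (1.1) can be deleted on every set. Corollary 2.1 and Remark 3.2 discuss this term in the other senses.

## 2. THE PATH DISTANCE

For an open set $U$, let $d_U(x,y)\in[0,\infty]$ be the infimum of the lengths of polygonal paths in $U$ from $x$ to $y$.

**DEFINITION 2.1.** *The path distance of $\Omega$ is*

$$\rho(x,y)=\sup\{d_U(x,y):\ U\text{ open},\ U\supset\Omega\},\qquad x,y\in\Omega .$$

*A point $x\in\Omega$ is singular if $\rho(x,y_k)/\|x-y_k\|\to\infty$ for some sequence $y_k\in\Omega\setminus\{x\}$ tending to $x$. The set of singular points is denoted by $S$.*

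**PROPOSITION 2.1.** *If $\Omega\subset\mathbb R^n$ is closed, then $\rho(x,y)$ is the infimum of the lengths of curves in $\Omega$ from $x$ to $y$. When finite, this infimum is attained.*

*Proof.* Sufficiently fine polygons inscribed in a curve in $\Omega$ lie in any given open $U\supset\Omega$. Hence $\rho(x,y)$ is at most the length of the curve. Conversely, let $\rho(x,y)<\infty$. The $1/k$-neighbourhood of $\Omega$ contains a path from $x$ to $y$ of length at most $\rho(x,y)+1/k$. Parametrize these paths on $[0,1]$ with constant speed and apply the Arzelà–Ascoli theorem. ∎

For general sets the neighbourhoods are needed. Let $\Omega\subset\mathbb R^2$ be a Bernstein set, so that both $\Omega$ and its complement meet every uncountable closed set. Then $\Omega$ contains no nonconstant curve. Yet every open $U\supset\Omega$ has countable complement, so $\rho(x,y)=\|x-y\|$ and $S=\emptyset$.

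**THEOREM 2.1.** *Let $\operatorname{Lip}f\le M<\infty$ on $\Omega$. If $a,b\in\Omega$ and $\rho(a,b)<\infty$, then*

$$|f(a)-f(b)|\le M\rho(a,b).$$

*Proof.* Fix $\varepsilon\in(0,1)$. For each $x\in\Omega$ choose $r(x)\in(0,1)$ such that

$$|f(y)-f(x)|\le(M+\varepsilon)\|y-x\|\qquad\text{for } y\in\Omega\cap B(x,4r(x)). \tag{2.1}$$

Let $U=\bigcup_{x\in\Omega}B(x,\varepsilon r(x))$. There is a polygonal path $\gamma:[0,l]\to U$ from $a$ to $b$, parametrized by arc length, with $l\le\rho(a,b)+\varepsilon$. For each $t\in[0,l]$ choose $x_t\in\Omega$ with $\|\gamma(t)-x_t\|<\varepsilon r(x_t)$.

The intervals $(t-r(x_t),t+r(x_t))$ cover $[0,l]$. Take a finite subcover from which no interval can be removed. Let $t_1<\dots<t_m$ be its centres, and put $z_i=x_{t_i}$, $r_i=r(z_i)$. By minimality, the first interval contains $0$, the last contains $l$, consecutive intervals meet, and no three have a common point. They all lie in $(-1,l+1)$, so $\sum r_i\le l+2$. Moreover,

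$$\|z_{i+1}-z_i\|<t_{i+1}-t_i+\varepsilon(r_i+r_{i+1})<4\max\{r_i,r_{i+1}\},$$

$$\|a-z_1\|<t_1+\varepsilon r_1<2r_1,\qquad \|b-z_m\|<l-t_m+\varepsilon r_m<2r_m .$$

Thus (2.1) applies to each link of the chain $a,z_1,\dots,z_m,b$. Summation gives

$$|f(a)-f(b)|\le(M+\varepsilon)\big(l+2\varepsilon(l+2)\big).$$

Let $\varepsilon\to0$. ∎

Call $\Omega$ *locally star-shaped* if, for each $x\in\Omega$, we have $[x,y]\subset\Omega$ for all $y\in\Omega$ close enough to $x$. Convex sets and open sets are examples. Such sets have no singular points.

**COROLLARY 2.1.** *On a locally star-shaped set, deleting the Lipschitz term does not change (1.1). If $\Omega\subset\mathbb R^n$ is convex and compact, then $Q(\Omega)=qC^{(1)}_\Omega$ with equal norms, in each of the three senses.*

*Proof.* Let $M=\sup_x|f|_x<\infty$. A derivative in any sense is a Dini derivative. Hence the restriction of $f$ to a segment in $\Omega$ has pointwise Lipschitz constant at most $M$. Theorem 2.1, applied to the segment, gives

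$$|f(x)-f(y)|\le M\|x-y\|\qquad\text{whenever }[x,y]\subset\Omega. \tag{2.2}$$

This proves the first assertion, and the second in the Dini sense.

It remains to show that, for convex $\Omega$, a Dini derivative $h$ of $f$ at $x$ is a Hadamard derivative. By (2.2), $R(y)=f(y)-f(x)-h(y-x)$ is Lipschitz, say with constant $N$. Let $y_k=x+t_ku_k$ be a test sequence with $t_k>0$, $\|u_k\|=1$ and $u_k\to u$. For fixed $j$ and large $k$, the point $x+t_ku_j$ lies in $[x,y_j]$. Therefore $\limsup_k|R(y_k)|/t_k\le N\|u-u_j\|$. Let $j\to\infty$. ∎

We next construct functions that detect large values of $\rho$. A function on an open set will be called *smooth* if it is locally Lipschitz and everywhere Gâteaux differentiable. When the Fréchet sense has been fixed, we require Fréchet differentiability.

**PROPERTY 2.1.** *At least one of the following holds.*

(a) *There is $c$ such that every bounded $1$-Lipschitz function on $X$ is a uniform limit of smooth $c$-Lipschitz functions.*

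(b) *$\Omega$ is compact.*

In finite dimensions, convolution gives (a) with $c=1$ and $C^\infty$ functions. Condition (a) holds with $C^1$ functions in Hilbert spaces [10] and in Banach spaces with separable dual [6]; see also [8, §1]. In the Dini and Hadamard senses it holds in every separable Banach space [9].

**THEOREM 2.2.** *Assume Property 2.1. There is a constant $\kappa$ such that, whenever $x,y\in\Omega$ and $0<s<\rho(x,y)$, some smooth function $g$ on an open neighbourhood of $\Omega$ satisfies*

$$0\le g\le s,\qquad \|g'\|\le\kappa,\qquad g(x)=0,\qquad g(y)=s/2,\qquad g=0\ \text{ on }\Omega\setminus B(y,2s).$$

*In particular, $\|g\|_Q\le s+\kappa$. If $\dim X<\infty$, then $g$ can be taken of class $C^\infty$.*

*Proof.* Choose an open $U\supset\Omega$ with $d_U(x,y)>s$.

*Case (a).* The function $\varphi=\max\{0,s-d_U(y,\cdot)\}$ is $1$-Lipschitz on every ball contained in $U$. It equals $s$ at $y$, and it vanishes at $x$ and outside $B(y,s)$. We smooth it by a partition of unity.

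Well-order the open balls contained in $U$ as $(B_\alpha)$, and put

$$F_{k,\alpha}=\{z:\ B(z,3/k)\subset B_\alpha\}\setminus\bigcup_{\beta<\alpha}B_\beta,\qquad F_k=\bigcup_\alpha F_{k,\alpha}.$$

The sets $F_k$ cover $U$. For fixed $k$, different sets $F_{k,\alpha}$ are at distance at least $3/k$. So the open $1/k$-neighbourhood $W_k$ of $F_k$ is a disjoint union of open pieces, each contained in some $B_\alpha$.

Approximate $\min\{1,\operatorname{dist}(\cdot,F_k)\}$ by (a) and compose with a cut-off function. This gives a smooth Lipschitz function $\chi_k:X\to[0,1]$ that equals $1$ near $F_k$ and has closed support in $W_k$. The functions $\psi_k=\chi_k\prod_{j<k}(1-\chi_j)$ form a locally finite partition of unity on $U$. Let $\lambda_k\ge1$ be a Lipschitz constant of $\psi_k$.

On each piece of $W_k$, extend $\varphi$ to a bounded $1$-Lipschitz function on $X$ and use (a). We obtain a smooth $g_k$ on $W_k$ with

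$$\|g_k'\|\le c,\qquad |g_k-\varphi|\le\min\{s/8,\ 2^{-k}/\lambda_k\}.$$

Then $G=\sum\psi_kg_k$ is smooth on $U$ and $|G-\varphi|\le s/8$. Since $\sum\psi_k'=0$ on $U$,

$$\|G'\|=\Big\|\sum\psi_kg_k'+\sum(g_k-\varphi)\psi_k'\Big\|\le c+1 .$$

Take a nondecreasing $1$-Lipschitz $C^\infty$ function $\theta$ equal to $0$ on $(-\infty,s/8]$ and to $s/2$ on $[7s/8,\infty)$. Then $g=\theta\circ G$ has the required properties with $\kappa=c+1$, and it even vanishes outside $B(y,s)$. In finite dimensions all the approximations can be taken $C^\infty$.

*Case (b).* Choose $\eta>0$ such that $U$ contains the $2\eta$-neighbourhood of $\Omega$. Choose $s'\in(s,d_U(x,y))$, an integer $m>s'/\eta$, and $\delta\in(0,s)$ with

$$3\delta<\eta,\qquad s'+3m\delta<d_U(x,y).$$

Norming functionals for a finite net in $\Omega-\Omega$ give a linear map $A:X\to\ell_\infty^N$ with $\|A\|\le1$ and

$$\|z-z'\|\le\|Az-Az'\|+\delta\qquad(z,z'\in\Omega). \tag{2.3}$$

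Suppose that the $\delta$-neighbourhood of $A\Omega$ contains a path from $Ax$ to $Ay$ of length at most $s'$. Divide it into $m$ arcs of equal length. Choose $z_0=x,z_1,\dots,z_m=y$ in $\Omega$ whose images lie within $\delta$ of the division points. By (2.3), $\|z_{i+1}-z_i\|\le s'/m+3\delta<2\eta$. The polygon through these points lies in $U$ and is shorter than $d_U(x,y)$, which is impossible.

Hence the path distance of $A\Omega$ between $Ax$ and $Ay$ is at least $s'>s$. Apply Case (a) in $\ell^N_\infty$ and compose the resulting function with $A$. By (2.3), the composition vanishes on $\Omega\setminus B(y,s+\delta)$. It has the other properties with $\kappa=2$.

In both cases $g$ is locally $\kappa$-Lipschitz, so its Gâteaux derivative is a Hadamard derivative. This gives the bound for $\|g\|_Q$. ∎

*Remark 2.1.* Mean value inequalities along curves lying in the set appear in [4] and [5]. Smoothing the path distance of a neighbourhood is an idea from [7, Theorem 2.3.9], used for compact subsets of $\mathbb R^n$ in [5]. The partition of unity in Case (a) follows [6] and [8].

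## 3. BANACH AND FRÉCHET SPACES OF Q.D. FUNCTIONS

**I.** For $x\in\Omega$ define the seminorm

$$L_x(f)=\sup_{y\in\Omega\setminus\{x\}}\frac{|f(y)-f(x)|}{\|y-x\|},$$

with $\sup\emptyset=0$. It is finite on $Q(\Omega)$, because $f$ is bounded and $\operatorname{Lip}f(x)<\infty$.

If $x\notin S$, there are $C,\delta>0$ with $\rho(x,y)\le C\|x-y\|$ for $y\in\Omega\cap B(x,\delta)$. With $C_x=\max\{C,2/\delta\}$, Theorem 2.1 gives

$$L_x(f)\le C_x\|f\|_Q\qquad(x\notin S). \tag{3.1}$$

Three lemmas prepare the main theorem.

**LEMMA 3.1.** *Let $f_i\in Q(\Omega)$ satisfy $\sum\|f_i\|_Q<\infty$ and $\sum L_x(f_i)<\infty$ for every $x\in\Omega$. Then $f=\sum f_i$ belongs to $Q(\Omega)$, and the series converges to $f$ in $\|\cdot\|_Q$ and in every $L_x$. If $h_i$ is a derivative of $f_i$ at $x$ and $\sum\|h_i\|_{DCH}<\infty$, then $\sum h_i$ is a derivative of $f$ at $x$.*

*Proof.* Along a test sequence, each quotient

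$$\frac{|f_i(y_k)-f_i(x)-h_i(y_k-x)|}{\|y_k-x\|} \tag{3.2}$$

tends to $0$ and is bounded by $L_x(f_i)+\|h_i\|_{DCH}$. Dominated convergence proves the last assertion. Choosing $\|h_i\|_{DCH}\le|f_i|_x+\varepsilon2^{-i}$ and letting $\varepsilon\to0$, we get $|f|_x\le\sum|f_i|_x$. Also, for every $m$,

$$\operatorname{Lip}f(x)\le\sum_{i\le m}\operatorname{Lip}f_i(x)+\sum_{i>m}L_x(f_i).$$

Hence $\|f\|_Q\le\sum\|f_i\|_Q$, and clearly $L_x(f)\le\sum L_x(f_i)$. Apply these two inequalities to the tails of the series. ∎

**LEMMA 3.2.** *Assume Property 2.1. Let $x\in S$ and $r,\eta,N>0$. There are a smooth function $f$ on a neighbourhood of $\Omega$ and a point $y\in\Omega\cap B(x,r)$, $y\ne x$, such that*

$$\sup|f|+\sup\|f'\|\le\eta,\qquad f=0\ \text{ on }\Omega\setminus B(x,r),\qquad f(y)-f(x)=N\|y-x\| .$$

*Proof.* Put $\tau=\eta/(1+\kappa)$. Since $x$ is singular, there is $y\ne x$ for which $s=2N\|y-x\|/\tau$ satisfies

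$$s<\rho(x,y),\qquad 2s+\|y-x\|<\min\{r,1\}.$$

Take $f=\tau g$, with $g$ from Theorem 2.2. ∎

The next lemma shows that no single seminorm can dominate, even up to constants, the seminorms $L_x$ at infinitely many singular points.

**LEMMA 3.3.** *Assume Property 2.1. Let $T\subset S$ be infinite and let $\mu:T\to(0,\infty)$ be arbitrary. Then some $f\in Q(\Omega)$ satisfies*

$$\sup_{x\in T}L_x(f)/\mu(x)=\infty .$$

*Proof.* Every infinite metric space has an infinite discrete subspace. We can therefore choose $x_i\in T$ and $r_i\in(0,1)$ so that the balls $B(x_i,2r_i)$ are pairwise disjoint. Let $f_i$ be given by Lemma 3.2 for

$$x=x_i,\qquad r=r_i,\qquad\eta=2^{-i}r_i,\qquad N=i\mu(x_i).$$

Then $\sum\|f_i\|_Q<\infty$.

Fix $x\in\Omega$. For all indices $i$ but at most one, $x\notin B(x_i,2r_i)$. For these indices $f_i$ vanishes on $\Omega\cap B(x,r_i)$, and hence $L_x(f_i)\le2^{-i}$. By Lemma 3.1, $f=\sum f_i\in Q(\Omega)$. Since $f=f_i$ on $\Omega\cap B(x_i,r_i)$, we have $L_{x_i}(f)\ge i\mu(x_i)$. ∎

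**II.** Call a norm or vector topology on $Q(\Omega)$ *admissible* if all evaluations $f\mapsto f(x)$ are continuous. A Fréchet topology is a complete metrizable locally convex topology. We come to the main result.

**THEOREM 3.1.** *Assume Property 2.1. Then:*

1) *$Q(\Omega)$ is a Banach space with the norm (1.1) if and only if $S$ is empty.*

2) *$Q(\Omega)$ has an admissible complete norm if and only if $S$ is finite. One such norm is*

$$\|f\|_S=\|f\|_Q+\sum_{a\in S}L_a(f). \tag{3.3}$$

3) *$Q(\Omega)$ has an admissible Fréchet topology if and only if $S$ is at most countable. This topology is unique and is generated by $\|\cdot\|_Q$ and the seminorms $L_a$, $a\in S$.*

*The "if" parts and the uniqueness hold for every subset of every normed space.*

*Proof.* Let $S=\{a_1,a_2,\dots\}$ be empty, finite or countable. Put

$$p_k=\|\cdot\|_Q+\sum_{j\le k}L_{a_j},$$

omitting terms that do not exist. These norms define an admissible metrizable topology. A Cauchy sequence has a subsequence $(g_i)$ with $p_i(g_{i+1}-g_i)\le2^{-i}$. The differences $g_{i+1}-g_i$ satisfy the hypotheses of Lemma 3.1. At singular points this follows from their choice, and at other points from (3.1). So the subsequence converges, and therefore so does the whole sequence.

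For finite $S$ this topology is given by (3.3), and for empty $S$ by (1.1). This proves the three "if" parts. The identity map between two admissible Fréchet topologies has closed graph, which gives uniqueness.

Conversely, let an admissible Fréchet topology be defined by seminorms $q_1\le q_2\le\cdots$. Each $L_x$ is an everywhere finite supremum of continuous seminorms. By the Banach–Steinhaus theorem there are an index $k(x)$ and a number $\mu(x)>0$ such that

$$L_x(f)\le\mu(x)\,q_{k(x)}(f)\qquad(f\in Q(\Omega)). \tag{3.4}$$

On $T_k=\{x\in S:k(x)=k\}$ we have $L_x(f)/\mu(x)\le q_k(f)$ for every $f$. By Lemma 3.3, $T_k$ is finite. Thus $S=\bigcup T_k$ is at most countable.

If the topology comes from a norm, we can take $k(x)=1$ for all $x$. Then $S=T_1$ is finite.

Finally, suppose that this norm is $\|\cdot\|_Q$ and that $x\in S$. Lemma 3.2 with $\eta=1$ and $N>\mu(x)$ contradicts (3.4). Hence $S$ is empty. ∎

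By Corollary 2.1, Theorem 3.3 of [11] is the special case of 1) in which $\Omega\subset\mathbb R^n$ is convex and compact.

**COROLLARY 3.1.** *Under Property 2.1, the algebra $Q(\Omega)$ has a Banach algebra norm if and only if $S$ is finite.*

*Proof.* The norm (3.3) is submultiplicative, since $L_a(fg)\le L_a(f)\sup|g|+L_a(g)\sup|f|$. Conversely, multiplicative linear functionals on a Banach algebra are continuous, so every Banach algebra norm is admissible. ∎

*Remark 3.1.* For compact $K\subset\mathbb R^n$, it is proved in [5, Theorem 3.6] that $C^1(K)$ is complete in its natural norm exactly when $K$ has finitely many components, each pointwise Whitney regular. By Proposition 2.1, this means $S=\emptyset$. Applying the Banach–Steinhaus theorem to difference quotients is a device of that paper and of earlier work on plane sets [2]. For bounded functions with bounded pointwise Lipschitz constant, [4] proves completeness under a corresponding condition on curves. Assertion 1) also covers noncompact and nonclosed sets, where the Bernstein example shows that curves in the set give the wrong criterion. We know of no earlier counterpart of 2) or 3). We do not know whether the "only if" parts hold without Property 2.1.

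*Remark 3.2.* If one uses the Dini sense and deletes the Lipschitz term from (1.1), the resulting space is complete for every $\Omega$. Indeed, (2.2) bounds the quotient (3.2) by $\sup_z|f_i|_z+\|h_i\|_{DCH}$, so the proof of Lemma 3.1 sums every absolutely convergent series. However, that space need not consist of continuous functions. On a Euclidean circle it contains all bounded functions.

**III.** On convex sets the members of $Q(\Omega)$ are Lipschitz, by (2.2); compare [11, Theorem 2.3]. Theorem 3.1 leads to the exact condition for this as well. We put $\operatorname{dist}(y,\emptyset)=\infty$.

**THEOREM 3.2.** *Assume Property 2.1. Every $f\in Q(\Omega)$ is Lipschitz if and only if there are a finite set $E\subset\Omega$ and $C>0$ such that*

$$\min\{\rho(x,y),\ \operatorname{dist}(y,E),\ 1\}\le C\|x-y\|\qquad(x,y\in\Omega). \tag{3.5}$$

*Proof.* Assume (3.5) and put $t=\|x-y\|$. If $\rho(x,y)\le Ct$, use Theorem 2.1. If $\|y-a\|\le Ct$ with $a\in E$, then $|f(x)-f(y)|\le(2C+1)L_a(f)\,t$. If $1\le Ct$, then $|f(x)-f(y)|\le2Ct\sup|f|$. So $f$ is Lipschitz.

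Conversely, suppose that all members of $Q(\Omega)$ are Lipschitz. Lemma 3.3 with $\mu=1$ shows that $S$ is finite. The norm (3.3) is then complete, and the Banach–Steinhaus theorem gives $M$ with

$$|f(x)-f(y)|\le M\|f\|_S\|x-y\|\qquad\text{for all } f,x,y.$$

Take $E=S$, and let $3s$ be the left side of (3.5). We may assume $s>0$. The function $g$ of Theorem 2.2 vanishes on $\Omega\cap B(a,s)$ for every $a\in S$, so $L_a(g)\le1$. Therefore

$$s/2=|g(x)-g(y)|\le M(1+\kappa+\#S)\|x-y\|,$$

which proves (3.5). ∎

## 4. Q.D. AND $C^1$ FUNCTIONS ON COMPACT SUBSETS OF $\mathbb R^n$

Here $K\subset\mathbb R^n$ is compact, and derivatives are taken in the Fréchet sense, or equivalently the Hadamard sense. Proposition 2.1 shows that all cases of Theorem 3.1 occur:

- A finite union of convex compact sets has no singular points.
- The closure of the graph of $t\sin(1/t)$, $0<t\le1$, has exactly one.
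- The singular points of a countable compact set are its accumulation points, and there may be infinitely many.
- Every point of the Cantor set or of the von Koch curve is singular. On these sets $Q(K)$ has no admissible Fréchet topology.

**1.** As in [5], let $C^1(K)$ consist of the functions $f$ for which there is a continuous map $df:K\to(\mathbb R^n)^*$ such that $df(x)$ is a derivative of $f$ at each $x\in K$. In [5, §5] the authors leave open the characterization of those $K$ for which every such function extends to a $C^1$ function on $\mathbb R^n$. They settle the case $n=1$, and the variant in which the natural norms are also required to be equivalent.

**THEOREM 4.1.** *For a compact set $K\subset\mathbb R^n$ the following are equivalent.*

1) *Every $f\in C^1(K)$ is the restriction of a function in $C^1(\mathbb R^n)$.*

2) *Every $f\in C^1(K)$ is Lipschitz.*

3) *There are a finite set $E\subset K$ and $C>0$ such that any $x,y\in K$ with $C\|x-y\|<\min\{1,\operatorname{dist}(y,E)\}$ are joined in $K$ by a curve of length at most $C\|x-y\|$.*

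*Proof.* Clearly 1) implies 2). By Proposition 2.1, condition 3) is (3.5).

Assume 2). In Lemma 3.3 the functions $f_i$ can be taken $C^\infty$, and $\sum f_i'$ converges uniformly on $K$. By Lemma 3.1, the function constructed there belongs to $C^1(K)$. Taking $\mu=1$, we conclude that $S$ is finite. By (3.1) and Lemma 3.1, the pairs $(f,df)$ then form a Banach space under the norm

$$\sup_K|f|+\sup_K\|df\|+\sum_{a\in S}L_a(f).$$

Apply the Banach–Steinhaus theorem in this space, and test with the pair $(g,g')$ as in the proof of Theorem 3.2. Its norm is at most $1+\kappa+\#S$, so (3.5) follows.

Assume 3), let $f\in C^1(K)$, and put

$$R(y,x)=f(x)-f(y)-df(y)(x-y).$$

Whitney's theorem [12] provides a $C^1$ extension if $R(y,x)=o(\|x-y\|)$ uniformly on $K$. Let $\beta$ be the modulus of continuity of $df$, and let $0<t=\|x-y\|<1/C$.

If $\operatorname{dist}(y,E)>Ct$, take a curve in $K$ from $y$ to $x$ of length at most $Ct$. On its image, $R(y,\cdot)$ has pointwise Lipschitz constant at most $\beta(Ct)$. Theorem 2.1 gives $|R(y,x)|\le Ct\,\beta(Ct)$.

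Otherwise $x$ and $y$ lie within $(C+1)t$ of some $a\in E$, and

$$R(y,x)=R(a,x)-R(a,y)+(df(a)-df(y))(x-y).$$

Each term is $o(t)$, uniformly because $E$ is finite. This proves 1). ∎

**2.** For q.d. functions, extension can fail even when 3) holds with $E=\emptyset$. Thus a complete space $Q(K)$ need not consist of restrictions of functions from $qC^{(1)}_D$, where $D$ is a ball containing $K$ in its interior.

**THEOREM 4.2.** *There are a compact set $K\subset\mathbb R^2$ with $\rho(x,y)\le4\|x-y\|$ and a function $f\in Q(K)$, having a linear derivative at every point, such that no extension of $f$ to a neighbourhood of $K$ is q.d. in the Hadamard sense at all points of $K$.*

*Proof.* Let $t_k=10^{-k^2}$. For a nonempty finite word $w$ of length $|w|$ and an infinite word $\omega$, both in the letters $0,1$, put

$$b_w=\sum_{k\le|w|}w_kt_{2k-1}+t_{2|w|},\qquad b_\omega=\sum_{k\ge1}\omega_kt_{2k-1}.$$

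For finite or infinite words we have

$$|b_v-b_w|\ge t_{2k-1}/2\quad\text{if } v,w\text{ first differ in the $k$-th letter}, \tag{4.1}$$

$$|b_v-b_w-t_{2|v|}|\le2t_{2|v|+1}\quad\text{if } v\text{ is a proper prefix of } w. \tag{4.2}$$

Read a finite word $w$ from left to right, starting with an empty stack. A letter $w_k=1$ puts the number $k$ on top. A letter $0$ removes the top number, if there is one. A removed number never returns. If the final stack is nonempty, let $m(w)$ be its top number and define the vertical segment

$$J_w=\{b_w\}\times[0,\ t_{2|w|}/m(w)].$$

Let $K$ be the union of $[0,1]\times\{0\}$ and all the $J_w$. Put $f=0$ on the horizontal segment and $f(\xi,\eta)=(-1)^{m(w)}\eta$ on $J_w$.

The heights tend to zero, so $K$ is compact. By (4.1) and (4.2), the distance between two vertical segments is at least the height of the shorter one. Travelling along the horizontal segment therefore gives $\rho(x,y)\le4\|x-y\|$.

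*Differentiability.* The vertical segments accumulate only at the points $z_\omega=(b_\omega,0)$. Near any other point of $K$, the function $f$ coincides with $\eta$ or with $-\eta$.

Fix $\omega$. A number that is on top for infinitely many prefixes of $\omega$ is never removed, so no smaller number is ever on top after it arrives. Hence there is at most one such number $m$. Put $\sigma=(-1)^m$, or $\sigma=1$ if there is none.

The function $f-\sigma\eta$ vanishes except on the segments $J_w$ with $(-1)^{m(w)}\neq\sigma$. For these, consider the ratio of the height to the distance from $z_\omega$.

- If $w$ is a prefix of $\omega$, the ratio is at most $2/m(w)$ by (4.2). Each value of $m(w)$ occurs for only finitely many of these prefixes.
- If $w$ first differs from $\omega$ in the $k$-th letter, the ratio is at most $2t_{2k}/t_{2k-1}$, and the distance is at least $t_{2k-1}/2$.

In both cases the ratio tends to zero as the segments approach $z_\omega$. So $(\xi,\eta)\mapsto\sigma\eta$ is a derivative at $z_\omega$. All the derivatives found have norm $1$, and thus $f\in Q(K)$.

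*Nonextendability.* Suppose that $F$ is an extension with a derivative $h_\omega\in DCH(\mathbb R^2)$ at each $z_\omega$. Set $F=0$ outside its domain, and for $m\ge1$ put

$$\Phi_m(w)=m\,F(b_w,\ t_{2|w|}/m)\,/\,t_{2|w|}.$$

Then $\Phi_m(w)=(-1)^m$ whenever $m(w)=m$. By (4.2),

$$\Phi_m(w)\to m\,h_\omega(1,1/m)\quad\text{along the prefixes } w\text{ of any }\omega. \tag{4.3}$$

We claim that every word $w$ with $m(w)=m$ has a continuation $w'$, possibly $w$ itself, such that $m(w')=m$ and

$$|\Phi_m(v)-(-1)^m|\le\tfrac12 \tag{4.4}$$

for all continuations $v$ of $w'$ whose stack contains $m$. If not, continue $w$ to a word that has $m$ in its stack and violates (4.4). Append zeros until $m$ is on top again, and repeat. Along the resulting infinite word $\Phi_m$ does not converge, contrary to (4.3).

Now let $w^1$ be the one-letter word $1$. Obtain $w^{j+1}$ by appending the letter $1$ to $(w^j)'$, and put $m_j=m(w^j)=|w^j|$. The words $w^j$ and $(w^j)'$ have the same nonempty stack, so the letters added between them include equally many ones and zeros. Hence $m_{j+1}-m_j$ is odd, and $(-1)^{m_j}=(-1)^j$.

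Let $\omega$ be the infinite word with prefixes $w^j$. No $m_j$ is ever removed from its stack. By (4.3) and (4.4),

$$|m_jh_\omega(1,1/m_j)-(-1)^j|\le\tfrac12\qquad\text{for all } j.$$

Also $h_\omega(1,0)=0$, because $F$ vanishes on the horizontal segment and $b_\omega<1$. So $\eta\mapsto h_\omega(1,\eta)$ has no right derivative at $0$. This is impossible for a difference of two finite convex functions on $\mathbb R$. ∎

*Remark 4.1.* Aversa, Laczkovich and Preiss [1, Theorem 5] constructed a differentiable function on a compact plane set with no differentiable extension. Theorem 4.2 excludes the larger class of Hadamard q.d. extensions.
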